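# Offline Evaluation of Learning Algorithms Statistically Reduces to Evaluation of Fixed Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Before a reinforcement learning algorithm is deployed, one would like to predict from logged data how well it will learn. Far more is known about predicting the performance of a fixed policy. We show that for any class of episodic environments and any kind of i.i.d. logs, the two problems need the same number of logged records per online episode, up to logarithmic factors in sample size and accuracy. Here, evaluating a fixed policy means estimating the mean of any given bounded function of an episode, and the number of records per episode is the worst case over run lengths up to $T$. In particular, suppose that for every $n$, $Cn$ records estimate such means as well as $n$ on-policy episodes would. Then $\tilde O(CT/\varepsilon^2)$ records estimate any $[0,1]$-valued performance measure of any $T$-episode learner to within $\varepsilon$. The proof is a black-box reduction. We also show that the worst case over run lengths cannot be dropped. The reduction is statistical and can take time exponential in $T$. We prove that at this generality replay is impossible and exponentially many black-box calls are necessary.

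## 1 Introduction

In education, medicine and other costly domains, trying out a learning algorithm on real people is a serious commitment. Logs from an earlier system are often available, and we would like them to tell us how a candidate algorithm would perform over its first $T$ episodes.

Mandel et al. (2016) posed this problem for reinforcement learning (RL) and stressed how much it differs from evaluating a fixed policy. A learner chooses its own training data, so an error in one episode changes its behavior in all later ones. Their evaluators *replay* logged experience to the learner, which requires a known discrete state space or known logging probabilities. They left sample complexity and deviation bounds for future work.

Fixed policies, meanwhile, can be evaluated in many settings where nothing can be replayed, for example by regression that extrapolates to actions never logged. This leaves a basic question. **If a dataset is good enough to evaluate fixed policies, is it good enough to evaluate learning algorithms?**

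One natural approach is backward induction over the learner's histories. We estimate the value of every history of length $T-1$, use those estimates as rewards for episode $T-1$, and continue. However, these rewards depend on the data, which voids the guarantee of a fixed-policy estimator. Uniform convergence does not help, because a learner can react to an episode in an arbitrary way. Using fresh data at every stage restores the guarantee, but multiplies the sample size by $T$.

In this paper we remove that factor. Let $m(L,\alpha)$ be the number of records needed to estimate the mean of any given bounded function of an episode, under any given policy, to within $\alpha$ times the Monte Carlo error of $L$ on-policy episodes. For every class of episodic environments with i.i.d. logs, we show that the number of records needed to evaluate $T$-episode learners to within $\varepsilon$ lies between

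$$m(T,\varepsilon)\qquad\text{and}\qquad \max_{L\le T}\ \frac TL\, m(L,\varepsilon),$$

up to logarithmic factors in sample size and accuracy. The two sides agree whenever $m(L,\varepsilon)/L$ is nondecreasing in $L$, that is, whenever doubling a log at most doubles its worth. Without this condition the right side can be the true cost. No Markov property, convexity, known logging policy or linearity of the estimator is required. Table 1 gives some consequences.

| Fixed-policy error from $n$ records | Fresh data at every stage | This paper |
|---|---|---|
| $\sigma\sqrt{C/n}+C/n$ | $CT^2/\varepsilon^2$ | $CT/\varepsilon^2$ |
| $\sqrt{C/n}$ | $CT^3/\varepsilon^2$ | $CT^2/\varepsilon^2$ |
| $(C/n)^{1/p}$, $p>1$ | $CT(T/\varepsilon)^p$ | $C(T/\varepsilon)^p$ |

Table 1: Records sufficient to evaluate a $T$-episode learner, omitting logarithms. The fixed-policy guarantee must hold for every $n$ and every $[0,1]$-valued function of an episode; $\sigma$ is that function's on-policy standard deviation.

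## 2 Background and Setting

Let $\Pi$ be a set of policies and $\mathcal E$ a set of episodes. An environment $\theta$ in a known class $\Theta$ specifies two things: the law $Q_\theta^\pi$ of an episode played with each $\pi\in\Pi$, and the law of one logged *record*. A dataset consists of i.i.d. records. A record may be a trajectory, a transition, or anything else. To avoid measurability questions we take policies, episodes, records and random seeds to lie in countable sets. Our upper bounds do not depend on their sizes.

A learner draws a seed $\chi$ containing all of its internal randomness. Given the history $h_t=(\chi,e_1,\dots,e_t)$, it chooses a possibly stochastic policy $\pi(h_t)$ and receives a fresh episode $e_{t+1}\sim Q_\theta^{\pi(h_t)}$. A history is *complete* if $t=T$. A *statistic* is a function $F(h_T)\in[0,1]$, such as normalized cumulative reward, the return of the last episode, or the indicator of a safety violation. The evaluator knows the learner and $F$, and must estimate
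$$V=\mathbb E_\theta[F(h_T)].$$
We take $T=2^k$, since padding a learner with ignored episodes less than doubles $T$. Sums and maxima over $L$ run over $1,2,4,\dots,T$.

For $f:\mathcal E\to[0,1]$, let $J(\pi,f)$ and $\sigma(\pi,f)$ be its mean and standard deviation under $Q_\theta^\pi$. By Bernstein's inequality, an average over $L$ on-policy episodes has error of order
$$\Delta_L(\pi,f)=\frac{\sigma(\pi,f)}{\sqrt L}+\frac1L .$$

We compare the following quantities, each of which may be infinite.

1. *Cost of fixed policies.* $m(L,\alpha)$ is the least number of records with which, for each $\pi$ and $f$, some estimator of $J(\pi,f)$ has error at most $\alpha\Delta_L(\pi,f)$ with probability at least $3/4$ in every $\theta\in\Theta$.
2. *Cost of learners.* $N(T,\varepsilon)$ is the least number of records with which, for each $T$-episode learner and statistic, some estimator of $V$ has error at most $\varepsilon$ with probability at least $3/4$ in every $\theta\in\Theta$.
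3. *Exchange rates.* These are the worst numbers of records per online episode:
$$\rho_{\rm fix}(T,\alpha)=\max_{L\le T}\frac{m(L,\alpha)}L,\qquad \rho_{\rm learn}(T,\varepsilon)=\max_{L\le T}\frac{N(L,\varepsilon)}L .$$

The first definition concerns one pair $(\pi,f)$ at a time. It does not ask us to learn the law of an episode, or to sample from it. It does cover all bounded $f$, rather than only the return, and Theorem 5.2 shows that this is necessary.

## 3 Related work

Replay was developed for contextual bandits (Li et al. 2011; Dudík et al. 2012) and extended to RL by Mandel et al. (2016). Tang et al. (2022) adapt it to block MDPs, and Praharaj et al. (2026) use simulation for inference on the mean reward of a bandit algorithm. These methods generate experience for the learner. Section 6 shows that evaluation can be possible when generating experience is not.

Work on fixed policies includes high-confidence bounds (Thomas, Theocharous, and Ghavamzadeh 2015), doubly robust estimation (Jiang and Li 2016), and linear and sparse regression (Duan and Wang 2020; Hao et al. 2021). Liu et al. (2023) compare the sample complexities of policy selection and policy evaluation. We are not aware of such a comparison for learning algorithms.

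Our evaluator combines known ingredients. Monotone variance-reduced value iteration appears in Sidford et al. (2018). The closest precedent is Jin et al. (2024), who limit how far each iteration may move the value function. Both papers use unbiased samples from the true transition law of a finite MDP. Our estimator may be biased and nonlinear, so its errors need not cancel, and there are too many histories for a union bound. Dyadic telescoping appears in private counting (Dwork et al. 2010) and, in a related form, in nested variance reduction (Zhou, Xu, and Gu 2018). Our main new step is Lemma 1. It extends the total-variance argument (Azar, Munos, and Kappen 2013) to differences of iterates whose index changes along a run.

Finally, the accuracy $\Delta_L$ is familiar from statistical queries (Feldman 2017). Feldman and Ghazi (2017) compare queries on several samples with queries on fewer, using linear algebra over finite fields. Our example in Theorem 6.1 is in the same spirit, and uses the calculation behind the leftover hash lemma (Impagliazzo, Levin, and Luby 1989).

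## 4 Sweep Evaluator

We first suppose that lower confidence bounds for fixed policies are available. Section 5 builds them from point estimates.

A *level-$L$ bound* maps a batch of records $D$, a policy $\pi$ and a function $f:\mathcal E\to[0,1]$ to a number $\ell_L(D,\pi,f)\in[0,1]$. We assume that for each fixed $f$, and each $\pi$ in some set of *covered* policies, with probability at least $1-\delta$,
$$0\le J(\pi,f)-\ell_L(D,\pi,f)\le w_L(\pi)\,\Delta_L(\pi,f).\tag{1}$$
The covered set and the widths $w_L$ may depend on the environment, and the evaluator need not know them. We put $w_L=0$ on uncovered policies.

The Sweep evaluator (Algorithm 1) keeps a value $x_i(h)$ for every history. It also keeps a lower estimate $y_i(h)$ of the mean of $x_i$ one episode after $h$. It makes $2T$ sweeps, each of which raises any value by at most $1/T$.

Because values move slowly, their change over $L$ sweeps is at most $L/T$, and a level-$L$ bound is accurate enough to estimate it. Only $T/L$ batches of level $L$ are needed. Each batch serves all histories at once, and is used only on functions chosen before it was read.

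**Algorithm 1** Sweep Evaluator

```
Input: learner, statistic F, independent batches D_1, ..., D_{2T-1}
Set x_0 = 0 and y_0 = 0
for i = 1 to 2T do
    for each complete history h do
        x_i(h) = min{F(h), i/T}
    for each incomplete history h do
        x_i(h) = the point nearest to y_{i-1}(h) in the interval
                 [ x_{i-1}(h), min{x_{i-1}(h) + 1/T, 1} ]
    if i < 2T then
        L = the largest power of two dividing i
        for each incomplete history h do
            f_h(e) = (T/L) * ( x_i(h,e) - x_{i-L}(h,e) )
            y_i(h) = y_{i-L}(h) + (L/T) * ℓ_L(D_i, π(h), f_h)
return V̂ = the mean of x_{2T}(χ) over the learner's seed χ
```

For a true online run, let $p_{\rm out}$ be the probability that the learner ever plays an uncovered policy, and let
$$\bar w_L^{\,2}=\mathbb E_\theta\Big[\frac1T\sum_{t<T}w_L(\pi(h_t))^2\Big].$$

**Theorem 4.1.** *Assume (1) at every level. For every learner and statistic there is a data-dependent $\beta\ge0$, with $\mathbb E\beta\le 2T^2\delta+p_{\rm out}$, such that*
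$$-\beta\ \le\ V-\hat V\ \le\ \beta+4\sum_L\bar w_L .$$

*Proof Sketch.* Until a run meets a history at which some bound failed, every $x_i$ is a submartingale. This gives the left inequality. For the right one, we trace the final value along an online run, at each history stepping back to the last sweep where the speed limit was not binding. The traced sweep index never increases. This makes the conditional variances at level $L$ telescope to at most $8L/T$, and Cauchy–Schwarz finishes the proof. See Appendix A.

The left inequality does not involve the widths. So valid lower bounds for fixed policies give a lower bound for the learner, up to $\beta$, and applying the method to $1-F$ gives an upper bound. The gap between them depends on the policies the learner would actually play.

## 5 Equivalence of Fixed Policies and Learners

We now state the reduction in terms of sample complexity. Everything in this section holds for every class $\Theta$, every $T=2^k$ and every $0<\varepsilon\le1/5$.

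**Theorem 5.1.** *For any positive numbers $\alpha_L$ with $\sum_L\alpha_L\le\varepsilon/32$,*
$$N(T,\varepsilon)\ \le\ 2\Big\lceil 8\ln\frac{32T^2}{\varepsilon}\Big\rceil\ \sum_L\frac TL\,m(L,\alpha_L).$$

*Proof Sketch.* A second call to the fixed-policy estimator estimates the variance, which turns a point estimate into a bound satisfying (1). We then apply Theorem 4.1. See Appendix B.

The converse holds because a learner can repeat one policy and average what it sees.

**Theorem 5.2.** *For every $L$,*
$$m\big(L,\ 10\varepsilon\ln(1/\varepsilon)\big)\ \le\ \big\lceil 8\ln(8L/\varepsilon)\big\rceil\,N(L,\varepsilon).$$

*Proof Sketch.* We evaluate the distribution function of that average and integrate it. See Appendix B.

Taking $\alpha_L=\varepsilon/(32(k+1))$ and applying both theorems at each length up to $T$ gives our main conclusion.

**Corollary 5.3.** *For a universal constant $c$,*
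$$\frac{\rho_{\rm fix}\big(T,\,10\varepsilon\ln(1/\varepsilon)\big)}{c\ln(T/\varepsilon)}\ \le\ \rho_{\rm learn}(T,\varepsilon)\ \le\ c\ln^2(T/\varepsilon)\ \rho_{\rm fix}\Big(T,\frac{\varepsilon}{32(k+1)}\Big).$$

Specific rates transfer as follows (Appendix B).

**Corollary 5.4.** *Let $C\ge1$. Suppose that for every $n$, $\pi$ and $f$, some estimator using $n$ records has the error below with probability at least $3/4$ in every $\theta$.*

*(i) If the error is at most $\sigma(\pi,f)\sqrt{C/n}+C/n$, then $N(T,\varepsilon)=O\big(CT\varepsilon^{-2}\ln^4(T/\varepsilon)\big)$.*

*(ii) If the error is at most $(C/n)^{1/p}$ for some $p>1$, then $N(T,\varepsilon)=O_p\big(C(T/\varepsilon)^p\ln(T/\varepsilon)\big)$.*

Online, Monte Carlo evaluation would take about $\varepsilon^{-2}$ runs of $T$ episodes. Part (i) says that $C$ records per episode replace these runs, up to logarithms, although the assumption concerns only fixed policies.

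These results also apply to testbeds. By taking medians, a further factor $O(\ln K)$ suffices to evaluate $K\ge2$ learners chosen in advance, all from one dataset.

## 6 Limits of the Reduction

**Every scale matters** One might hope to keep only the term $L=T$ in Theorem 5.1. In fact a short scale can determine the cost.

**Theorem 6.1.** *Let $L_0$ and $T\ge64L_0$ be powers of two, let $m_0\ge1$ be an integer, and let $0<\eta<1$. There is a class with a single policy for which:*

*(a) $m(L,\alpha)=0$ whenever $L\le\alpha L_0$;*

*(b) $m(L,\alpha)\le8m_0$ whenever $\alpha/L\ge\eta$;*

*(c) $N(T,1/5)>m_0T/(8L_0)$.*

*Proof Sketch.* Episodes and records occasionally reveal a random linear equation in a secret vector. Any one function of an episode has an unusual mean for only a few secrets, and two equations suffice to check those. A learner can collect enough equations to solve for the secret. See Appendix C.

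Take $\alpha=1/(160(k+1))$ and $\eta=\alpha/T$. By (a) and (b), Theorem 5.1 gives $N(T,1/5)=O\big(m_0(T/L_0)\ln^2T\big)$. By (c), this is tight up to $O(\ln^2T)$.

**Evaluation without replay** Sweep does not feed the learner a correctly distributed history, and it may examine exponentially many histories. Neither feature can be removed in general.

Consider the class with a single policy and $\mathcal E=\{1,\dots,S\}\times\{0,1\}$, in which the episode law $Q$ is arbitrary and a record is drawn from $(Q+U)/2$. Here $U$ is the uniform law.

**Theorem 6.2.** *In this class:*

*(a) For every $S$ and $\varepsilon\le1/5$,*
$$\frac{3T^2}{200\varepsilon^2}\le N(T,\varepsilon)\le O\Big(\frac{T^2}{\varepsilon^2}\ln\frac T\varepsilon\Big).$$

*(b) If $S\ge100(n+T)^2$, any procedure that turns $n$ records into $T$ episodes has, for some $Q$, an output law at total variation distance at least $0.99-(3/4)^T$ from $Q^{\otimes T}$.*

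*(c) For the same $S$, suppose an evaluator uses $n$ records, accesses $F$ only by calling it, and has error at most $1/5$ with probability $3/4$ for all $Q$ and $F$. Then it makes at least $\frac15(4/3)^T$ calls in the worst case.*

*Proof Sketch.* Means can be corrected for contamination, but an individual record cannot be identified as clean. See Appendix C.

Part (a) also shows that for $p=2$ the dependence on $T$ and $\varepsilon$ in Corollary 5.4(ii) is optimal up to one logarithm.

## 7 Examples

**Bounded importance weights** Suppose records are episodes from a known policy, and every policy in $\Pi$ has episode-level importance weights at most $M$. Rejection sampling followed by averaging gives $m(L,\alpha)=O(ML/\alpha^2)$ for $\alpha\le1$. Theorem 5.1 then gives $\tilde O(MT/\varepsilon^2)$. Up to logarithms, this is the cost of $\varepsilon^{-2}$ independent runs of the per-episode rejection sampler of Mandel et al. (2016).

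**Function approximation** Our setting also applies one step at a time. In an MDP with a known start state, call a pair $(s,a)$ a policy and the resulting $(r,s')$ an episode, so that $T$ counts steps. Records are i.i.d. transitions with $(s,a)$ drawn from an unknown law $\nu$.

**Corollary 7.1.** *Let $\mathcal G$ be a known class of $[0,1]$-valued functions of $(s,a)$ with pseudo-dimension at most $d\ge1$, over which least-squares fits exist. Assume:*

1. *$\mathcal G$ contains $(s,a)\mapsto\mathbb E[f(r,s')\mid s,a]$ for every $[0,1]$-valued $f$.*
2. *For some $C\ge1$, $(g(s,a)-g'(s,a))^2\le C\,\mathbb E_\nu(g-g')^2$ for all $g,g'\in\mathcal G$ and all $(s,a)$.*

*Then, for $\varepsilon\le1/5$,*
$$N(T,\varepsilon)=O\big(CdT^2\varepsilon^{-2}\ln^2(CdT/\varepsilon)\big).$$
*The factor $T^2/\varepsilon^2$ is necessary in the worst case, even for constant $C$ and $d$.*

The proof is in Appendix D. The bound does not depend on the number of states or on the complexity of the learner. For example, if the law of $(r,s')$ is linear in an unknown $\kappa$ of $K$ known features, then $d=O(\kappa\ln 2K)$. That class is not convex, and its estimator is not linear.

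## 8 Conclusion

For episodic environments with i.i.d. logs, learning algorithms and fixed policies have the same exchange rate between logged records and online episodes, up to logarithmic factors. Any guarantee for fixed policies that covers all bounded functions of an episode therefore gives a guarantee for learners. Replay and efficient black-box computation are strictly stronger requirements.

We have not determined the best logarithmic factors, and our estimates are not unbiased. It would also be useful to identify structure in a learner that lets the reduction run in polynomial time.

# Appendix

## A Sweep Evaluator Guarantees

Fix the environment, learner and statistic. For a function $x$ on histories and an incomplete history $h$, write $Px(h)$ and $\sigma_h(x)$ for the mean and standard deviation of $x(h,e)$ when $e\sim Q_\theta^{\pi(h)}$.

Whatever the data, at every history Algorithm 1 ensures
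$$0\le x_i\le1,\qquad 0\le x_i-x_{i-1}\le1/T.\tag{2}$$
In particular, each $f_h$ takes values in $[0,1]$.

### Good histories

Call an incomplete history $h$ *good* if $\pi(h)$ is covered and all $2T-1$ calls made at $h$ satisfy (1). The function passed with $D_i$ depends only on $D_1,\dots,D_{i-1}$. So a fixed history with a covered policy fails to be good with probability at most $2T\delta$.

Let $h_0,\dots,h_T$ be an online run independent of the data. Let $\tau$ be the first $t<T$ at which $h_t$ is not good, or $T$ if there is none. Define
$$\beta=\Pr(\tau<T\mid\text{data}).$$
Conditioning on the run and taking a union bound over its $T$ incomplete histories gives $\mathbb E\beta\le2T^2\delta+p_{\rm out}$.

For the rest of this appendix the data are fixed, and expectations are over the run. Note that the event $\{t<\tau\}$ is determined by $h_t$.

For $0\le j<2T$, define
$$g_{j,L}=x_u-x_v,\qquad\text{where } u=L\lfloor j/L\rfloor,\quad v=\max\{u-L,0\}.$$
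Unrolling the recursion for $y_j$ removes the binary digits of $j$ one at a time. For each power $L$ in the binary expansion of $j$, it contributes one estimate of $Pg_{j,L}$, and these functions $g_{j,L}$ sum to $x_j$. Multiplying (1) by $L/T$ therefore shows that at every good $h$,
$$0\le Px_j(h)-y_j(h)\le \mathrm{err}_j(h):=\sum_Lw_L(\pi(h))\Big(\frac{\sigma_h(g_{j,L})}{\sqrt L}+\frac1T\Big).\tag{3}$$
Here we added nonnegative terms for the powers absent from the expansion of $j$.

We next claim that at every good $h$, and for all $0\le i\le2T$,
$$x_i(h)\le Px_i(h).\tag{4}$$
This is clear for $i=0$. For $i\ge1$, induction, (3) and (2) give
$$x_i(h)\le\max\{x_{i-1}(h),y_{i-1}(h)\}\le Px_{i-1}(h)\le Px_i(h).$$

### Total variance along a nonincreasing index

**Lemma 1.** *For $t<\tau$, let $j_t\in\{0,\dots,2T-1\}$ be determined by $h_t$ and nonincreasing along every run. Then for every $L$,*
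$$\mathbb E\sum_{t<\tau}\sigma_{h_t}(g_{j_t,L})^2\le\frac{8L}T .$$

*Proof.* Put $a=L/T$. Write $G_t=g_{j_t,L}=x_{u_t}-x_{v_t}$, with $u_t,v_t$ as in the definition of $g_{j,L}$. Both indices are nonincreasing and determined by $h_t$. By (2), $0\le G_t\le a$ everywhere.

Evaluate all functions at a good $h_t$. By (4),
$$G_t-PG_t=(Px_{v_t}-x_{v_t})-(Px_{u_t}-x_{u_t})\le Px_{v_t}-x_{v_t},$$
and the right side is nonnegative. Since $0\le G_t+PG_t\le2a$,
$$\sigma_{h_t}(G_t)^2=P(G_t^2)-(PG_t)^2\le\big[P(G_t^2)-G_t^2\big]+2a\big[Px_{v_t}-x_{v_t}\big].$$
By the tower property, the quantity in the lemma is thus at most $\mathbb E[A+2aB]$, where
$$A=\sum_{t<\tau}\big(G_t(h_{t+1})^2-G_t(h_t)^2\big),\qquad B=\sum_{t<\tau}\big(x_{v_t}(h_{t+1})-x_{v_t}(h_t)\big).$$

We bound both sums on every run with $\tau\ge1$; otherwise they are zero. The index $u_t$ takes at most $2T/L$ values, each on an interval of times. On each interval the terms of $A$ telescope to at most $a^2$. Hence $A\le(2T/L)a^2=2a$.

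Regrouping $B$ and using (2),
$$B=x_{v_{\tau-1}}(h_\tau)-x_{v_0}(h_0)+\sum_{t=1}^{\tau-1}\big(x_{v_{t-1}}(h_t)-x_{v_t}(h_t)\big)\le1+\frac{v_0-v_{\tau-1}}T\le3.$$
So $A+2aB\le8a$. □

### Proof of Theorem 4.1

On complete histories $x_{2T}=F$. By (4) and optional stopping,
$$\hat V=\mathbb E\,x_{2T}(h_0)\le\mathbb E\,x_{2T}(h_\tau)\le V+\beta .$$

For the other direction, we define sweep indices along the run. Let $i_0=2T$. For $t<\tau$:

- If $i_t\ge1$, let $i_{t+1}$ be the largest $j<i_t$ with $x_{j+1}(h_t)\ge y_j(h_t)$. Such a $j$ exists because $y_0=0$.
- If $i_t=0$, let $i_{t+1}=0$.

Then $i_{t+1}$ is determined by $h_t$, the indices are nonincreasing, and $i_t\le2T-t$.

If $i_{t+1}<j<i_t$, then $x_{j+1}(h_t)<y_j(h_t)$, and $y_j(h_t)\le1$ by (3). Sweep $j+1$ was therefore stopped by the speed limit, and raised the value at $h_t$ by exactly $1/T$. It follows that
$$x_{i_t}(h_t)\ge y_{i_{t+1}}(h_t)+\frac{i_t-i_{t+1}-1}T.\tag{5}$$
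This also holds when $i_t=0$.

Define
$$Z_t=x_{i_t}(h_t)+\frac{2T-t-i_t}T\ \ge 0.$$
By (3) and (5), for $t<\tau$,
$$\mathbb E[Z_{t+1}\mid h_t]\le Z_t+\mathrm{err}_{i_{t+1}}(h_t).$$

We have $\mathbb EZ_0=\hat V$. If $\tau=T$, then $i_T\le T$, and so
$$Z_T=\min\{F(h_T),\,i_T/T\}+1-i_T/T\ge F(h_T).$$
Hence $\mathbb EZ_\tau\ge V-\beta$, and summing the one-step inequality gives
$$V-\hat V\le\beta+\mathbb E\sum_{t<\tau}\mathrm{err}_{i_{t+1}}(h_t).$$

Finally, apply Cauchy–Schwarz and Lemma 1 with $j_t=i_{t+1}$. Level $L$ contributes to the last expectation at most
$$\frac1{\sqrt L}\sqrt{T\bar w_L^{\,2}}\sqrt{\frac{8L}T}+\bar w_L=(\sqrt8+1)\,\bar w_L\le4\bar w_L .\qquad\square$$

## B Equivalence Proofs

We use the following consequence of Hoeffding's inequality. If each of $r$ independent estimates lies in an interval with probability at least $3/4$, their median lies outside it with probability at most $e^{-r/8}$. Any randomness used by an estimator is counted as part of its batch.

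**Lemma 2.** *Let $\alpha\le1/4$. Using $2\lceil8\ln(2/\delta)\rceil\,m(L,\alpha)$ records, one can construct a level-$L$ bound satisfying (1) for all policies, with $w_L=4\alpha$.*

*Proof.* Fix $\pi$ and $f$, abbreviate their mean and standard deviation to $J$ and $\sigma$, and put $\lambda=L^{-1/2}$. Then $\Delta_L=\lambda(\sigma+\lambda)$.

Use half of the batch to compute a median estimate $\hat J$ of $J$, clipped to $[0,1]$. Use the other half to compute a clipped median estimate $\hat s$ of the mean of $(f-\hat J)^2$. That mean is $s=\sigma^2+(J-\hat J)^2$. The function lies in $[0,1]$, so its standard deviation is at most $\sqrt s$.

With probability at least $1-\delta$, both of the following hold:
$$|\hat J-J|\le\alpha\lambda(\sigma+\lambda),\qquad|\hat s-s|\le\alpha(\lambda\sqrt s+\lambda^2)\le\tfrac38(s+\lambda^2).$$
On this event,
$$\tfrac12(\sigma+\lambda)^2\le s+\lambda^2\le\tfrac{17}{16}(\sigma+\lambda)^2 .$$
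Since $\hat s+\lambda^2$ is between $\frac58$ and $\frac{11}8$ times $s+\lambda^2$, we obtain
$$\sigma+\lambda\le2\sqrt{\hat s+\lambda^2}\le3(\sigma+\lambda).$$
Thus $\ell_L=\max\{0,\ \hat J-2\alpha\lambda\sqrt{\hat s+\lambda^2}\}$ satisfies $0\le J-\ell_L\le4\alpha\Delta_L$. □

### Proof of Theorem 5.1

Run Algorithm 1 with the bounds of Lemma 2, using $\alpha_L$ at level $L$ and $\delta=\varepsilon/(16T^2)$. Exactly $T/L$ of the indices $1,\dots,2T-1$ have $L$ as their largest power-of-two divisor. This gives the stated number of records.

All policies are covered, so $\mathbb E\beta\le\varepsilon/8$. By Markov's inequality, $\beta\le\varepsilon/2$ with probability at least $3/4$. Also $4\sum_L\bar w_L=16\sum_L\alpha_L\le\varepsilon/2$. Theorem 4.1 completes the proof. □

### Proof of Theorem 5.2

Fix $\pi$ and $f$. Let $\bar f$ be the average of $f$ over $L$ episodes of $\pi$, and let $G(z)=\Pr(\bar f>z)$. Each $G(z)$ is the value of a statistic of the learner that always plays $\pi$.

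Put $K=\lceil L/\varepsilon\rceil$, so that $1/K\le\varepsilon\Delta_L$, and consider the grid $z=0,1/K,\dots,(K-1)/K$. The grid average of $G$ equals $\mathbb E\lceil K\bar f\rceil/K$, which is within $1/K$ of $J$.

Estimate each grid value by a median over $\lceil8\ln(8L/\varepsilon)\rceil$ groups of $N(L,\varepsilon)$ records, using the same groups for all $z$. Since $K\le2L/\varepsilon$, with probability at least $3/4$ all errors are at most $\varepsilon$. Round estimates of at most $2\varepsilon$ to $0$, round estimates of at least $1-2\varepsilon$ to $1$, and output the grid average.

Let $u=\ln(1/\varepsilon)\ge\ln5$ and
$$\Lambda(s)=\sigma\sqrt{2s/L}+\frac{2s}{3L}.$$
By Bernstein's inequality, each of the events $\bar f-J>\Lambda(s)$ and $J-\bar f>\Lambda(s)$ has probability at most $e^{-s}$.

Grid points within $\Lambda(u)$ of $J$ each have error at most $3\varepsilon$. Together they contribute at most $3\varepsilon(2\Lambda(u)+1/K)$ to the error of the average.

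At grid points above $J+\Lambda(u)$, the rounded estimate is $0$ and the error is $G(z)\le\varepsilon$. Since $G$ is nonincreasing, these points contribute at most
$$\frac\varepsilon K+\int_u^\infty e^{-s}\Lambda'(s)\,ds\le\frac\varepsilon K+\varepsilon\Delta_L .$$
The same bound holds for the points below $J-\Lambda(u)$.

Using $\Lambda(u)\le1.12\,u\Delta_L$, the total error is at most
$$6\varepsilon\Lambda(u)+2\varepsilon\Delta_L+\frac{1+5\varepsilon}K\le(6.72u+4)\,\varepsilon\Delta_L\le10u\,\varepsilon\Delta_L .\qquad\square$$

### Proof of Corollary 5.4

In case (i), $m(L,\alpha)\le\lceil CL/\alpha^2\rceil$ for $\alpha\le1$. Apply Theorem 5.1 with $\alpha_L=\varepsilon/(32(k+1))$.

In case (ii), $m(L,\alpha)\le\lceil C(L/\alpha)^p\rceil$. Take
$$\alpha_L=c_p\,\varepsilon\,(L/T)^{(p-1)/(2p)},$$
with $c_p>0$ small enough that this geometric series sums to at most $\varepsilon/32$ for every $T$. The level-$L$ term in Theorem 5.1 is then $O_p\big(C(T/\varepsilon)^p(L/T)^{(p-1)/2}\big)$. These terms also form a geometric series. □

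## C Lower Bound Proofs

### Proof of Theorem 6.1

Let $\mathbb F$ be a field whose size $q$ is a power of two with $q\ge\max\{32,16/\eta^2\}$. Let $d=T/(2L_0)\ge32$ and $\Theta=\mathbb F^d$. An *equation* is a pair $(z,\langle z,\theta\rangle)$ with $z$ uniform in $\mathbb F^d$. An episode is an equation with probability $1/L_0$, and a blank $\bot$ otherwise. A record is an equation with probability $1/m_0$, and a blank otherwise.

**(a)** The estimate $f(\bot)$ uses no data and has error at most $1/L_0\le\alpha/L$.

**(b)** It suffices to estimate $J_\theta=\mathbb E_zf(z,\langle z,\theta\rangle)$ to within $\eta$. Let $J_*$ be the uniform average of $f$ over $\mathbb F^d\times\mathbb F$.

Under the uniform law, the functions $\varphi_\theta(z,y)=q\,\mathbf 1\{y=\langle z,\theta\rangle\}-1$ are orthogonal and have squared norm $q-1$. The inner product of $f$ with $\varphi_\theta$ is $J_\theta-J_*$. Bessel's inequality gives $\sum_\theta(J_\theta-J_*)^2\le q$. Hence the set
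$$B=\{\theta:|J_\theta-J_*|>\eta\}$$
has at most $q/\eta^2$ members.

The estimator outputs $J_{\theta'}$ if some $\theta'\in B$ satisfies all logged equations, and $J_*$ otherwise. Its error is at most $\eta$ unless a wrong member of $B$ satisfies them.

By Chebyshev's inequality, $8m_0$ records contain fewer than two equations with probability at most $8/49$. A given wrong vector satisfies two equations with probability $q^{-2}$. So the failure probability is at most $8/49+1/(q\eta^2)<1/4$.

**(c)** Fix a set $W$ containing half of $\mathbb F$. Let $F=1$ if the equations in the run have a unique solution whose first coordinate lies in $W$, and let $F=0$ otherwise.

A run contains fewer than $d$ equations with probability at most $2/d\le1/16$. Also, $d$ uniform vectors are linearly dependent with probability at most $1/(q-1)$. So $V\ge0.9$ if $\theta_1\in W$, while $V=0$ if $\theta_1\notin W$.

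Now draw $\theta$ uniformly, and suppose there are at most $m_0d/4$ records. With probability at least $3/4$ they contain fewer than $d$ equations. In that case, by symmetry among nonzero vectors, the span of their vectors $z$ contains the first coordinate vector with probability at most $1/q$. When it does not, $\theta_1$ is uniform given the data.

Every estimator therefore errs by more than $1/5$ with probability at least $\frac12\cdot\frac34\cdot\frac{31}{32}>\frac14$. Since $m_0d/4=m_0T/(8L_0)$, the claim follows. □

### Proof of Theorem 6.2

Call the two coordinates of an episode its *index* and its *label*.

**(a)** Twice the logged average of $f$, minus $\mathbb E_Uf$, is unbiased for $\mathbb E_Qf$ and has variance at most $1/n$. Corollary 5.4(ii) applies with $p=2$ and $C=4$.

For the lower bound, let the index be uniform and the label independent of it. Let the label equal $1$ with probability $0$ in one environment and $\gamma=5\varepsilon/T$ in another. The probability of seeing some label $1$ in a run differs between them by $1-(1-\gamma)^T>2\varepsilon$.

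Logged labels are Bernoulli with means $1/4$ and $1/4+\gamma/2$. The KL divergence of the second law from the first is at most $4\gamma^2/3$. An accurate evaluator requires total variation at least $1/2$ between the datasets. Pinsker's inequality then gives $n\ge3/(8\gamma^2)=3T^2/(200\varepsilon^2)$.

**(b)** Draw $b:\{1,\dots,S\}\to\{0,1\}$ uniformly, and let $Q_b$ be uniform on the pairs $(i,b(i))$. Let $F_b$ indicate that $T$ episodes have distinct indices and that all their labels agree with $b$. A true run has $F_b=1$ with probability at least $1-T^2/(2S)\ge0.995$.

The logged indices are distinct with probability at least $0.995$. Given such a log, the bits $b(i)$ are independent, and each takes its likelier value with probability at most $3/4$. Any sequence chosen from the log and independent randomness then has $F_b=1$ with probability at most $(3/4)^T$. Averaging over $b$ proves the claim.

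**(c)** With $b$ uniform, compare the problems $(Q_b,F_b)$ and $(U,F_b)$. Their values are at least $0.995$ and at most $1/2$. The evaluator's two output laws must therefore be at total variation distance at least $1/2$.

Suppose it makes at most $K$ calls, and consider a modified run in which every call returns $0$. Logs with distinct indices have the same probabilities in both problems, so the modified output laws are within $0.005$ of each other. In either problem, the argument in (b) shows that the real and modified runs differ with probability at most $0.005+K(3/4)^T$.

Thus $1/2\le0.015+2K(3/4)^T$, which gives the claim. □

## D Function Approximation

We prove Corollary 7.1 using a standard result (Györfi et al. 2002, Theorem 11.5). Suppose the responses lie in $[0,1]$, and the regression function $g$ belongs to a $[0,1]$-valued class of pseudo-dimension at most $d$. Then the least-squares fit $\hat g$ from $n$ i.i.d. samples satisfies
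$$\mathbb E\big[\mathbb E_\nu(\hat g-g)^2\big]\le c\,d\ln(2n)/n$$
for a universal constant $c$.

Regress $f(r,s')$ on $(s,a)$ over $\mathcal G$. By Markov's inequality and the second assumption, with probability at least $3/4$ the squared error at any given $(s,a)$ is at most $4cCd\ln(2n)/n$. Hence, for $\alpha\le1$,
$$m(L,\alpha)=O\big(Cd(L/\alpha)^2\ln(2CdL/\alpha)\big).$$
Apply Theorem 5.1 with the numbers $\alpha_L$ used in Corollary 5.4(ii) for $p=2$. This gives the upper bound.

For the lower bound, take one state and three actions whose binary rewards have laws $Q$, $(Q+U)/2$ and $U$. Let $\nu$ be uniform on the last two actions. The class
$$\mathcal G=\{(x,\ (x+y)/2,\ y):x,y\in[0,1]\}$$
satisfies both assumptions with $d=2$ and $C=10$. Each record can be simulated from one record of the class in Theorem 6.2 with $S=1$, so part (a) of that theorem applies. □
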